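# A NOTE ON THE RATE FOR ESTIMATING THE OPTIMAL CROSSING POINT OF ALMOST EVERY PAIR OF HÖLDER DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Youden cutoff of an informative marker is estimated from two samples of comparable size. The two distribution functions are Hölder continuous of order $\gamma>1$ on $[0,1]$ and have positive densities. No condition is placed on how the densities cross. We find the rates that are attainable at almost every pair, in the sense of prevalence. For $1<\gamma<2$, a sequence $r_n\downarrow0$ is attainable if and only if $\sum n^{-3/2}r_n^{1/2-\gamma}<\infty$, and the empirical cutoff then attains it. Thus almost every such pair admits a rate faster than $n^{-1/3}$, although no estimator is uniformly consistent on any neighborhood. For $\gamma\ge2$ the optimal rate at almost every pair is the known local minimax rate.

**Keywords.** Classification problem, cube root asymptotics, Hölder continuity, integral test, prevalence, Youden index.

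## 1. Introduction

Suppose that a marker has distribution function $F$ and density $f$ among healthy subjects, and distribution function $G$ and density $g$ among diseased subjects. Put $D=F-G$. The rule that declares disease above a cutoff $x$ has sensitivity plus specificity equal to $1+D(x)$. The best cutoff in the sense of Youden (1950) is therefore a maximizer $\theta=\theta(D)$ of $D$. If there are several, we take the smallest.

Fix $\gamma>1$, let $\alpha$ be the largest integer below $\gamma$, and for a function $Q$ on $[0,1]$ define

$$\|Q\|_\gamma=\sum_{i=0}^{\alpha}\sup|Q^{(i)}|+\sup_{x\ne y}\frac{|Q^{(\alpha)}(x)-Q^{(\alpha)}(y)|}{|x-y|^{\gamma-\alpha}}.$$

We make two assumptions.

(B1) $F(0)=G(0)=0$, $F(1)=G(1)=1$, and $\|F\|_\gamma$ and $\|G\|_\gamma$ are finite.

(B2) $f$ and $g$ are positive on $[0,1]$, and $\max D>0$.

The pairs of functions satisfying (B1) form an affine Banach space $\mathcal A_\gamma$. Those that also satisfy (B2) form an open subset $\mathcal P_\gamma$. On $\mathcal P_\gamma$ we have $0<\theta<1$ and $f(\theta)=g(\theta)$. The densities may cross at other points too.

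The data are the first $m$ and $n$ terms of two independent i.i.d. sequences from $F$ and $G$, where $m=m_n$ and $m/n\to\lambda\in(0,\infty)$. The empirical cutoff $\hat\theta_n$ is any maximizer on $[0,1]$ of the difference $D_n=F_m-G_n$ of the empirical distribution functions.

Hsieh and Turnbull (1993) assume that $\gamma\ge2$ and that the densities cross just once, with nonzero one-sided slopes of $f-g$. They show that the local asymptotically minimax rate is

$$s_n=n^{-(\gamma-1)/(2\gamma-1)}.$$

It is attained by $\hat\theta_n$ when $\gamma=2$ and by a kernel estimator when $\gamma>2$; see also Hsieh and Turnbull (1996). Merkl and Mohammadi (2007) treat continuously differentiable densities with a transversal crossing. They use Baire's theorem to show that any given rate faster than $n^{-1/3}$ fails at some fixed pair in every open set.

Below $\gamma=2$ the densities need not have slopes at all, and it is unclear what should be assumed about the crossing. We therefore assume nothing about it and ask: *how fast can $\theta$ be estimated at almost every pair of a given smoothness?*

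We use the notion of a null set due to Christensen (1972) and Hunt, Sauer and Yorke (1992). A Borel set $B\subset\mathcal A_\gamma$ is *shy* if there is a random perturbation $(Z,Z^*)$, with values in a compact set, such that $(F+Z,G+Z^*)\in B$ has probability zero for **every** $(F,G)\in\mathcal A_\gamma$. Subsets of such sets are also called shy. Countable unions of shy sets are shy, and nonempty open sets are not. In finite dimensions the shy sets are exactly the Lebesgue null sets. "Almost every pair" means every pair in $\mathcal P_\gamma$ outside a shy set.

Section 2 answers the question for $1<\gamma<2$ by an exact series test. In particular, the rate

$$\big\{(\log n)^{\nu}/n\big\}^{1/(2\gamma-1)}$$

is attained by $\hat\theta_n$ at almost every pair when $\nu>2$. When $\nu\le2$, any given estimator attains it only on a shy set. Section 3 shows that for $\gamma\ge2$ the answer is $s_n$. The optimal exponent at almost every pair is thus

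$$\frac{\max(1,\gamma-1)}{2\gamma-1}.$$

It is smallest, and equal to $1/3$, at $\gamma=2$. It tends to $1/2$ as $\gamma\to\infty$ and to $1$ as $\gamma\downarrow1$.

The exponent $1/(2\gamma-1)$ is familiar when $D$ is *assumed* to fall away from its maximum like $|x-\theta|^\gamma$. See Mammen and Tsybakov (1999) for such margin conditions, and Syring (2021) for the Youden cutoff. Rates at almost every function were studied by Fraysse (2013), who found that they agree with the minimax rates for some classical estimators over Besov spaces. Here, for $\gamma<2$, the two criteria are far apart. We know of no earlier almost everywhere rate for $\theta$, or of a matching lower bound valid for all estimators.

The change at $\gamma=2$ has a simple heuristic explanation. A bump of width $h$ and height $h^\gamma$ is just detectable when $nh^{2\gamma-1}\approx1$. If $\gamma>2$, it is small compared with a parabola and moves the peak by $h^{\gamma-1}$. If $\gamma<2$, such bumps create the peak, and one of them can move it by $h$. The logarithm comes from the rare scales at which two bumps are almost tied for the maximum.

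## 2. The optimal convergence rate when $1<\gamma<2$

**Theorem 1.** *Let $1<\gamma<2$, let $r_n>0$ be nonincreasing with limit zero, and consider the series*

$$\sum_{n\ge1}n^{-3/2}\,r_n^{1/2-\gamma}.\tag{1}$$

*(a) If (1) converges, then for almost every pair the maximizer of $D$ is unique and $\hat\theta_n-\theta=o(r_n)$ with probability one.*

*(b) If (1) diverges and $T_n$ is any sequence of estimators, then for almost every pair*

$$\limsup_{n\to\infty}P_{(F,G)}\big(|T_n-\theta|>Kr_n\big)\ge\tfrac12\quad\text{for all }K<\infty.\tag{2}$$

*(c) For every nonempty open $V\subset\mathcal P_\gamma$ there is an $\eta>0$ such that, for all sample sizes,*

$$\inf_{T_n}\sup_{(F,G)\in V}P_{(F,G)}(|T_n-\theta|>\eta)\ge\tfrac12 .$$

*This remains true if the supremum is restricted to pairs with a unique maximizer.*

The exceptional sets may depend on $(r_n)$, and in (b) also on $(T_n)$.

We first describe the perturbations, which will act on $F$ only. Put $h_j=2^{-j}$ for $j\ge0$, and

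$$u_j(x)=\cos(2\pi x/h_j)-1,\qquad v_j(x)=\sin(2\pi x/h_j).$$

Fix a $C^\infty$ function $\varphi$ that vanishes outside $(-1,2)$, with $|\varphi|\le3$ and $\varphi(x)=1+x$ on $[0,1]$. For $1\le k\le2^j-2$ put

$$\varphi_{jk}(x)=\varphi(x/h_j-k),\qquad I_{jk}=[kh_j,(k+1)h_j).$$

Let $a_j,b_j,\xi_{jk}$ be independent and uniform on $[-1,1]$. We write $\Pi$ and $E_\Pi$ for probability and expectation over these coefficients, and set

$$Z_j=h_j^\gamma\Big(a_ju_j+b_jv_j+\sum_k\xi_{jk}\varphi_{jk}\Big).$$

Then $|Z_j^{(i)}|\le Ch_j^{\gamma-i}$ for $i=0,1,2$. Since $\sum_j\min(h_j^{\gamma-1},h_j^{\gamma-2}d)\le Cd^{\gamma-1}$ for $1<\gamma<2$, it follows that

$$\Big\|\sum_j\varepsilon_jZ_j\Big\|_\gamma\le C\sup_j|\varepsilon_j|.\tag{3}$$

If $\varepsilon_j\to0$, the series converges in norm, uniformly in the coefficients. It then takes its values in a compact set.

Near ties at scale $h_j$ are measured by

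$$\Gamma_j(D)=h_j^{-\gamma}\min_{h_j/4\le|x-y|\le h_j/2}\big\{\max D-\min(D(x),D(y))\big\},$$

where $x,y\in[0,1]$. Clearly $|\Gamma_j(D)-\Gamma_j(D^*)|\le2h_j^{-\gamma}\sup|D-D^*|$.

The first lemma is a continuous form of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Bochi and Zhang (2016) use a related gap estimate to prove prevalence in ergodic optimization.

**Lemma 1.** *Let $d\in\{1,2\}$, and let $D:[0,1]\to\mathbb R$ and $w:[0,1]\to[-3,3]^d$ be continuous. For $z\in\mathbb R^d$, let $H(z)$ be the convex hull of the points $w(x)$ for which $D(x)+z\cdot w(x)\ge\max(D+z\cdot w)-\tau$. The set of $z$ for which $H(z)$ contains a ball of radius $\rho=1/24$ has outer measure at most $C\tau^d$, with $C$ absolute.*

**Proof.** Adding the two inequalities of near maximality, and using convexity, gives

$$(p-p')\cdot(z-z')\ge-2\tau\qquad\text{for }p\in H(z),\ p'\in H(z').$$

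Suppose that $H(z)$ and $H(z')$ contain balls of radius $\rho$ with centers $p,p'$, where $|p-p'|\le\rho$ and $z\ne z'$. Apply the inequality to $p-\rho e$ and $p'+\rho e$, with $e=(z-z')/|z-z'|$. This gives $|z-z'|\le2\tau/\rho$. The set in question is thus covered by a bounded number of sets of diameter $2\tau/\rho$. ∎

If $h_j/4\le|x-y|\le h_j/2$, then $|u_j(x)-u_j(y)|\ge1$ or $|v_j(x)-v_j(y)|\ge1$. Applying Lemma 1 once to $a_j$ and once to $b_j$ gives, for every continuous $D$,

$$\Pi\big\{\Gamma_j\big(D+\varepsilon h_j^\gamma(a_ju_j+b_jv_j)\big)\le t\big\}\le Ct/\varepsilon.\tag{4}$$

The next two lemmas are standard in nature and hold for all $\gamma>1$.

**Lemma 2.** *For almost every pair there is a $\kappa>0$ such that*

$$D(\theta)-D(x)\ge\kappa(x-\theta)^2\quad\text{for all }x\in[0,1].\tag{5}$$

**Proof.** The pairs with this property form an $F_\sigma$ set. Fix any $D$, and put $w=(u_0,v_0)$, $D_z=D+z\cdot w$ and $M(z)=\max D_z$. The function $M$ is convex and Lipschitz. By Alexandrov's theorem, a convex function has a second order expansion almost everywhere (Evans and Gariepy (1992), Section 6.4). Also $w(\theta_z)$ is a subgradient of $M$ at $z$, where $\theta_z=\theta(D_z)$. Hence for almost every $z$ there is a $C>0$ such that, for all $x$ and $\zeta$,

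$$D_z(x)+\zeta\cdot w(x)\le M(z+\zeta)\le D_z(\theta_z)+\zeta\cdot w(\theta_z)+C|\zeta|^2.$$

Optimizing over $\zeta$ gives $D_z(\theta_z)-D_z(x)\ge C^{-1}\sin^2\pi(x-\theta_z)$. This implies (5) when $0<\theta_z<1$. So the perturbation $a_0u_0+b_0v_0$ shows that the exceptional set is shy. ∎

**Lemma 3.** *For a fixed pair in $\mathcal P_\gamma$, let*

$$R(N,h)=\sup_{n\ge N}\ \sup_{|x-\theta|\le h}\big|(D_n-D)(x)-(D_n-D)(\theta)\big|.$$

*Then $E\,R(N,h)^2\le Ch/N$, where $C$ does not depend on $N$ or $h$.*

**Proof.** Let $I=[\theta-h,\theta+h]\cap[0,1]$ have left endpoint $l$ and $F$-probability $p\le Ch$. Put $V_m=\sup_{x\in I}|(F_m-F)(x)-(F_m-F)(l)|$. If $k$ observations fall in $I$, then

$$V_m\le|k/m-p|+(k/m)\Delta_k,$$

where $\Delta_k$ is the Kolmogorov statistic of those observations. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\Delta_k^2\le C/k$, so $EV_m^2\le Cp/m$.

The sequence $V_m$ is a reverse submartingale, so Doob's inequality gives $E\sup_{m\ge M}V_m^2\le Cp/M$. The same holds for the second sample, and $m_n\ge cn$. ∎

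**Proof of Theorem 1(a).** Define

$$N_j=\min\{n:r_n\le h_j\},\qquad\delta_j=N_j^{-1/2}h_j^{1/2-\gamma}.$$

Since $N_j^{-1/2}\asymp\sum_{n\ge N_j}n^{-3/2}$, we have

$$\sum_j\delta_j\asymp\sum_nn^{-3/2}\sum_{j:\,h_j\ge r_n}h_j^{1/2-\gamma}.$$

The inner sum is of order $r_n^{1/2-\gamma}$ for large $n$. Thus (1) converges if and only if $\sum\delta_j<\infty$.

Assume convergence, and choose positive $\varepsilon_j\to0$ with $\sum\delta_j/\varepsilon_j<\infty$. For any $D$ let $W=D+\sum\varepsilon_jZ_j$. By (4),

$$E_\Pi\min\{1,\delta_j^2/\Gamma_j(W)^2\}=\int_0^1\Pi\{\Gamma_j(W)<\delta_j/\sqrt s\}\,ds\le C\delta_j/\varepsilon_j .$$

Therefore almost every pair satisfies

$$\sum_j\min\{1,\delta_j^2/\Gamma_j(D)^2\}<\infty.\tag{6}$$

Fix a pair satisfying (5) and (6). By Lemma 3, Markov's inequality and the Borel–Cantelli lemma, with probability one

$$R(N_j,h_j)<h_j^\gamma\Gamma_j(D)\quad\text{for all large }j.$$

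Also $\hat\theta_n\to\theta$ with probability one, by the Glivenko–Cantelli theorem.

If $n$ is large and $\hat\theta_n\ne\theta$, then $h_j/4\le|\hat\theta_n-\theta|\le h_j/2$ for some large $j$. For this $j$ we have $D(\theta)-D(\hat\theta_n)\ge h_j^\gamma\Gamma_j(D)$, whereas $D_n(\hat\theta_n)\ge D_n(\theta)$. This forces $n<N_j$, and so $|\hat\theta_n-\theta|<h_j<r_n$. Applying the result to $r_n/K$ for $K=1,2,\dots$ proves (a). ∎

For the lower bounds we show that near ties at different scales are almost independent, and that they occur as often as (4) permits. Fix $0<\varepsilon\le1$ and $L'\ge1$. In the next two lemmas,

$$W=D+\varepsilon\sum_{j\ge J}Z_j,\qquad D(0)=D(1)=0,\quad\|D\|_\gamma\le L',\quad\max D\ge1/L'.\tag{7}$$

Constants may depend on $\gamma,\varepsilon,L'$. They do not depend on $D$, and they depend on $J$ only when written $C_J$.

**Lemma 4.** *Let $J\le i\le l-4$ and $\Lambda=(h_i/h_l)^\gamma$. For $t,t'>0$,*

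$$\Pi\{\Gamma_i(W)\le t,\ \Gamma_l(W)\le t'\}\le C\big(tt'+t^2\Lambda\,1\{t\Lambda\le1\}+t'^2/\Lambda\big).$$

**Proof.** Suppose first that $t\Lambda>1$. Let $W^-$ be $W$ with $a_l$ and $b_l$ set to zero. If $\Gamma_i(W)\le t$, then $\Gamma_i(W^-)\le t+6/\Lambda\le7t$. This event has probability at most $Ct$ by (4), and it does not involve $a_l$ or $b_l$. A second use of (4), conditionally on the other coefficients, gives the bound $Ctt'$.

Now suppose that $t\Lambda\le1$, and put $\tau=\max(th_i^\gamma,t'h_l^\gamma)$. On the event in question there are points $x,y,x',y'$, at each of which $W\ge\max W-\tau$, with

$$h_i/4\le|x-y|\le h_i/2,\qquad h_l/4\le|x'-y'|\le h_l/2.$$

For one of the four choices of $w\in\{u_i,v_i\}\times\{u_l,v_l\}$, the vectors $e=w(x)-w(y)$ and $e'=w(x')-w(y')$ satisfy

$$1\le|e_1|\le2,\quad|e_2|\le2,\quad|e'_1|\le\pi h_l/h_i<\tfrac14,\quad1\le|e'_2|\le2.$$

Thus $|\det(e,e')|\ge1/2$. The convex hull of the four image points contains a parallelogram with sides $e/2$ and $e'/2$, and hence a disc of radius $1/24$. Lemma 1 with $d=2$ bounds the probability by $C\tau^2/(h_ih_l)^\gamma\le C(t^2\Lambda+t'^2/\Lambda)$. ∎

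The next lemma says that $\theta$ responds to a bump mainly by jumps comparable to the width of the bump. It is reminiscent of the shocks produced by Brownian initial data in Burgers' equation (Sinai (1992)).

**Lemma 5.** *There are integers $J_0,q$ and constants $c,C_1>0$ with the following property. Let $J\ge J_0$, let $j$ be sufficiently large given $J$, and let $1/t$ be a positive integer. Put $W^k=W+\varepsilon th_j^\gamma\varphi_{jk}$ and*

$$B_{jk}=\big\{\xi_{jk}\le1-t,\ \ h_{j+q}/4\le|\theta(W^k)-\theta(W)|\le h_{j-q}/2\big\}.$$

*Then $\sum_k\Pi(B_{jk})\ge ct$. On $B_{jk}$, both $W$ and $W^k$ belong to*

$$U_{jk}=\Big\{Q:\ \min_{|i-j|\le q}\Gamma_i(Q)\le C_1t,\ \ |\theta(Q)-kh_j|\le C_1h_j\Big\}.$$

**Proof.** Write $h=h_j$. If $J_0$ is large, every realization of $W$ has $\|W\|_\gamma\le C$ and $\max W\ge1/(2L')$. Hence $W'(\theta(W))=0$ and $\theta(W)$ is bounded away from $0$ and $1$. Increasing $J_0$, we may assume that $\theta(W)\in\bigcup_kI_{ik}$ for every $i\ge J_0$. Put

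$$Y_k=|\theta(W^k)-\theta(W)|\,1\{\xi_{jk}\le1-t\}.$$

*The total movement is of order at least $th$.* Fix $k$ and all coefficients except $\xi=\xi_{jk}$. Write $W_\xi$ for $W$ and $\vartheta(\xi)$ for $\theta(W_\xi)$. If $\vartheta(\xi)\in I_{jk}$ and $|\xi-\xi^*|=1$, then

$$|W'_{\xi^*}(\vartheta(\xi))|=\varepsilon h^{\gamma-1},\qquad W'_{\xi^*}(\vartheta(\xi^*))=0.$$

Hölder continuity of $W'_{\xi^*}$ gives $|\vartheta(\xi)-\vartheta(\xi^*)|\ge c_1h$, with $0<c_1\le1$. Divide $[\xi,\xi+1]$ into $1/t$ equal steps, and use the triangle inequality for the metric $d(x,y)=\min(|x-y|,h)$. This gives

$$\frac1t\int_{-1}^{1-t}d\big(\vartheta(\xi),\vartheta(\xi+t)\big)\,d\xi\ \ge\int_{-1}^0d\big(\vartheta(\xi),\vartheta(\xi+1)\big)\,d\xi\ \ge\ \frac{c_1h}2\int_{-1}^11\{\vartheta(\xi)\in I_{jk}\}\,d\xi .$$

Averaging over the other coefficients and summing over $k$, we obtain

$$\sum_kE_\Pi\min(Y_k,h)\ge c_1th/2.\tag{8}$$

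*Very small and very large moves contribute little.* Suppose that $Y_k>0$, and put $x=\theta(W)$ and $y=\theta(W^k)$. The numbers $W(x)-W(y)$ and $W^k(y)-W^k(x)$ are nonnegative, and their sum is

$$\varepsilon th^\gamma\{\varphi_{jk}(y)-\varphi_{jk}(x)\}\le Cth^\gamma\min(1,Y_k/h).\tag{9}$$

At least one of $x,y$ lies in the support of $\varphi_{jk}$. Otherwise both points would maximize both functions, and we would have $x=y$. Hence at most $C(1+h_i/h)$ indices $k$ have $0<Y_k\le h_i$.

Consider the part of the sum in (8) that comes from $h_i/4\le Y_k\le h_i/2$.

- If $i\ge j$, such a move implies $\Gamma_i(W)\le Ct(h/h_i)^{\gamma-1}$, by (9). By (4), this part is at most $Ch_it(h/h_i)^{\gamma-1}=Cth\,2^{-(i-j)(2-\gamma)}$.
- If $J\le i<j$, such a move implies $\Gamma_i(W)\le Ct(h/h_i)^\gamma$. This part is at most $Ch(h_i/h)\,t(h/h_i)^\gamma=Cth\,2^{-(j-i)(\gamma-1)}$.

It remains to consider $Y_k>h_J/2$. If $x\in I_{J+3,l}$ and $|y-x|>h_J/2$, then $\varphi_{J+3,l}(x)\ge1$ and $\varphi_{J+3,l}(y)=0$. Applying Lemma 1 to each $\xi_{J+3,l}$ gives

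$$\Pi\big\{W(y)\ge\max W-\tau\text{ for some }y\text{ with }|y-\theta(W)|>h_J/2\big\}\le C_J\tau.\tag{10}$$

There are fewer than $1/h$ indices $k$. By (9) and (10), these moves contribute at most $C_Jth^\gamma$, which is $o(th)$ as $j\to\infty$.

Since $1<\gamma<2$, both geometric series above converge. Choose $q$ so that the scales $i\ge J$ with $|i-j|>q$ contribute at most $c_1th/8$. Then take $j\ge J+q$ so large that $C_Jh^{\gamma-1}\le c_1/8$. What remains of (8) gives $h\sum_k\Pi(B_{jk})\ge c_1th/4$. The assertion about $U_{jk}$ follows from (9) and the remark on the support of $\varphi_{jk}$. ∎

**Proof of Theorem 1(c).** Take $(F,G)\in V$. By (3), for small $\varepsilon$ every realization of $(F+\varepsilon\sum_{j\ge J}Z_j,G)$ lies in $V$. Fix $J$ and $j$ as in Lemma 5.

By (4) and (10), $W$ has a unique maximizer with $\Pi$-probability one. By translation of $\xi_{jk}$, so has $W^k$ on $\{\xi_{jk}\le1-t\}$. Lemma 5 therefore supplies, for arbitrarily small $t$, two pairs in $V$ with unique maximizers at least $h_{j+q}/4$ apart, whose densities differ uniformly by $O(t)$.

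For fixed $m$ and $n$, the total variation distance between the two laws of the data tends to zero with $t$. This proves (c) with $\eta=h_{j+q}/9$. ∎

**Proof of Theorem 1(b).**

*Step 1: a reduction, valid for every $\gamma>1$ and every positive sequence $r_n$.* For an integer $L\ge3$, let $S_L$ be the set of pairs in $\mathcal P_\gamma$ such that

$$\|F\|_\gamma,\|G\|_\gamma\le L,\qquad f,g\ge1/L,\qquad\max D\ge1/L,\qquad\text{(5) holds with }\kappa=1/L,\tag{11}$$

and $P_{(F,G)}(|T_n-\theta|>Lr_n)\le1/2-1/L$ for all $n\ge L$. Every pair that satisfies (5) and violates (2) lies in some $S_L$. By Lemma 2, it suffices to show that the closure $S$ of $S_L$ under uniform convergence is shy.

The conditions (11) persist on $S$. On $S$, uniform convergence of $(F,G)$ implies uniform convergence of the densities, by the Arzelà–Ascoli theorem. It also implies convergence of $\theta$, by (5).

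There is a $c_0>0$ such that, for any two pairs in $S$ and any $n\ge L$,

$$\|f-f^*\|_{L^2}+\|g-g^*\|_{L^2}<c_0n^{-1/2}\quad\Longrightarrow\quad|\theta-\theta^*|\le2Lr_n.\tag{12}$$

To see this, take two pairs in $S_L$. Since the densities are at least $1/L$, the squared Hellinger distance between the two laws of the data is at most $Cc_0^2$. For small $c_0$ their total variation distance is below $2/L$. The events $\{|T_n-\theta|\le Lr_n\}$ and $\{|T_n-\theta^*|\le Lr_n\}$ must then intersect. This proves (12) on $S_L$, and continuity extends it to $S$.

It is enough to establish the following.

(∗) *For all $\varepsilon,\eta>0$ there is a random function $Z$, with values in a finite-dimensional space, such that $Z(0)=Z(1)=0$, $\|Z\|_\gamma\le\varepsilon$, and $\Pi\{(F+Z,G)\in S\}\le\eta$ for all $(F,G)\in\mathcal A_\gamma$.*

Indeed, add independent perturbations of this kind with $\varepsilon=\eta=2^{-i}$, $i\ge1$. The sum takes its values in a compact set. Conditioning on all summands but the $i$th shows that it moves any given pair into $S$ with probability at most $2^{-i}$, for every $i$. This criterion for shyness is due to Matoušková (1998).

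*Step 2: a fixed chance of leaving $S$.* Fix $0<\varepsilon\le1$. We claim that there is a $c_2>0$ such that, for all large $J$ and all $(F,G)\in\mathcal A_\gamma$,

$$\Pi\Big\{\Big(F+\varepsilon\sum_{j\ge J}Z_j,\ G\Big)\in S\Big\}\le1-c_2.\tag{13}$$

If the probability is positive and $J$ is large, then (3) and (11) show that $D=F-G$ satisfies (7) with $L'=2L+C$. So Lemmas 4 and 5 apply. We write $W\in S$ to mean $(W+G,G)\in S$.

Choose an integer $q'$ with $2^{q'-q}>8L$. Let $t_j$ be the largest reciprocal of a positive integer that does not exceed $c'\delta_{j+q'}$. Here $c'>0$ is chosen so small that

$$\varepsilon t_jh_j^{\gamma-1/2}\|\varphi'\|_{L^2}<c_0N_{j+q'}^{-1/2}.$$

Since (1) diverges, $\sum\delta_j=\infty$, and hence $\sum t_j=\infty$.

Apply Lemma 5 with $t=t_j$ and $j$ large. If both $W$ and $W^k$ were in $S$, then (12) with $n=N_{j+q'}$ would give

$$|\theta(W^k)-\theta(W)|\le2Lh_{j+q'}<h_{j+q}/4.$$

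So on $B_{jk}$ at least one of them lies in $U_{jk}\setminus S$. Translating $\xi_{jk}$ by $t_j$ gives

$$\Pi(B_{jk})\le2\,\Pi(W\in U_{jk}\setminus S).$$

For each $j$, a function belongs to at most $2C_1+1$ of the sets $U_{jk}$. Summing over $k$, we find that the events

$$A_j=\Big\{\min_{|i-j|\le q}\Gamma_i(W)\le C_1t_j\Big\},\qquad E_j=A_j\cap\{W\notin S\}$$

satisfy $\Pi(E_j)\ge ct_j$. By (4), they also satisfy $\Pi(A_j)\le Ct_j$.

Take a finite range of large indices $j$ for which $\sigma=\sum t_j\ge1$. We bound $\sum_{j,j'}\Pi(A_j\cap A_{j'})$ over this range. The terms with $|j-j'|<2q+4$ contribute at most $C\sigma$. For $j'\ge j+2q+4$, apply Lemma 4 with $|i-j|\le q$, $|l-j'|\le q$, $t=C_1t_j$ and $t'=C_1t_{j'}$. Its three terms are summed as follows.

- The terms $tt'$ contribute at most $C\sigma^2$.
- For fixed $j$, the terms $t^2\Lambda\,1\{t\Lambda\le1\}$ form geometric series in $j'$, with total at most $Ct_j$.
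- For fixed $j'$, the terms $t'^2/\Lambda$ have total at most $Ct_{j'}^2\le Ct_{j'}$.

The double sum is therefore at most $C\sigma^2$. By the Cauchy–Schwarz inequality, in the form used by Chung and Erdős (1952),

$$\Pi(W\notin S)\ge\Pi\Big(\bigcup_jE_j\Big)\ge\frac{\big(\sum_j\Pi(E_j)\big)^2}{\sum_{j,j'}\Pi(A_j\cap A_{j'})}\ge c_2>0.$$

The constant $c_2$ does not depend on $J$ or $(F,G)$. This proves (13).

*Step 3: verification of (∗).* Put $Z=\varepsilon\sum_{j\ge0}Z_j$. By (13), the conditional probability of $\{(F+Z,G)\in S\}$, given the coefficients at levels below $J$, is at most $1-c_2$ for all large $J$. By Lévy's zero-one law these conditional probabilities converge almost surely to the indicator of the event. Hence

$$\Pi\{(F+Z,G)\in S\}=0\quad\text{for all }(F,G)\in\mathcal A_\gamma.\tag{14}$$

Let $Z^{(J)}=\varepsilon\sum_{j<J}Z_j$. We claim that

$$\sup_{(F,G)\in\mathcal A_\gamma}\Pi\{(F+Z^{(J)},G)\in S\}\to0\qquad(J\to\infty).$$

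If not, there are $\eta>0$, $J_i\to\infty$ and pairs $(F^{[i]},G^{[i]})$ for which these probabilities exceed $\eta$. By (3) and (11), the pairs are bounded in $\|\cdot\|_\gamma$. Passing to a subsequence, we may assume that they converge uniformly to some $(F,G)\in\mathcal A_\gamma$.

With probability at least $\eta$, we have $(F^{[i]}+Z^{(J_i)},G^{[i]})\in S$ for infinitely many $i$. Since $S$ is closed under uniform convergence, this implies $(F+Z,G)\in S$, contradicting (14).

Finally, $\|Z^{(J)}\|_\gamma\le C\varepsilon$ by (3), and $\varepsilon$ was arbitrary. So (∗) holds, and the proof of Theorem 1 is complete. ∎

**Remark.** The argument for (6) applies to any summable positive sequence $\delta_j$. Taking $\delta_j=j^{-2}$ shows that, for almost every pair with $1<\gamma<2$,

$$D(\theta)-D(x)\ge c\,|x-\theta|^\gamma/\log^2(1/|x-\theta|)\quad\text{for }x\text{ near }\theta.$$

Hence $f-g$ has no finite one-sided derivative at $\theta$. In these spaces the slope condition of Hsieh and Turnbull (1993) holds only on a shy set.

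## 3. The optimal convergence rate when $\gamma\ge2$

For smoother pairs the local minimax rate is also the optimal rate at almost every pair. Part (a) below is the argument of Hsieh and Turnbull (1996), with Lemma 2 replacing their assumptions on the crossing. Part (b) is the new assertion.

**Theorem 2.** *Let $\gamma\ge2$.*

*(a) There is a sequence of estimators whose error is $O_P(s_n)$ at almost every pair.*

*(b) If $r_n>0$ and $\liminf r_n/s_n=0$, then for any sequence of estimators $T_n$, (2) holds at almost every pair.*

**Proof.** (a) Fix a pair satisfying (5), so that $\hat\theta_n$ is consistent.

Let $\gamma=2$. The event $h_j/4\le|\hat\theta_n-\theta|\le h_j/2$ implies $R(n,h_j)\ge\kappa h_j^2/16$. By Lemma 3 it has probability at most $C/(nh_j^3)$. Summing over $h_j\ge Kn^{-1/3}$ gives $C/K^3$, so $\hat\theta_n-\theta=O_P(n^{-1/3})$.

Let $\gamma>2$. Then $D''$ is continuous and $D''(\theta)\le-2\kappa$. Let $\hat d$ be the difference of the two kernel density estimates with bandwidth $h=n^{-1/(2\gamma-1)}$. Use a smooth, compactly supported kernel whose moments of orders $1,\dots,\alpha$ vanish. The usual bias and variance bounds give $\hat d(\theta)=O_P(s_n)$.

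Bernstein's inequality on a grid of polynomial size shows that $\hat d'-E\hat d'$ is $O_P\{(\log n/nh^3)^{1/2}\}=o_P(1)$, uniformly near $\theta$; compare Silverman (1978). Also $E\hat d'\to D''$ uniformly near $\theta$. So, with probability tending to one, $\hat d'\le-\kappa$ on a fixed neighborhood of $\theta$. On that neighborhood $\hat d$ then has exactly one zero, and it lies within $|\hat d(\theta)|/\kappa$ of $\theta$. The zero of $\hat d$ nearest to $\hat\theta_n$ therefore has error $O_P(s_n)$.

(b) Define $S$ as in Step 1 above. We verify (∗). Given $\varepsilon>0$ and a large $n$, let $j$ be the smallest integer for which $h=h_j$ satisfies

$$2\varepsilon h^{\gamma-1/2}\|\varphi'\|_{L^2}<c_0n^{-1/2}.$$

Then $h^{\gamma-1}\asymp s_n$. Put $Z=\varepsilon h^\gamma\sum_k\xi_{jk}\varphi_{jk}$, so that $\|Z\|_\gamma\le C\varepsilon$ with $C$ depending only on $\gamma$ and $\varphi$. Fix $(F,G)\in\mathcal A_\gamma$ and put $W=F-G+Z$.

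If two realizations $W,W^*$ lie in $S$, with maximizers $\theta,\theta^*$, then (11) gives

$$\frac2L(\theta-\theta^*)^2\le(W-W^*)(\theta)-(W-W^*)(\theta^*)\le Ch^{\gamma-1}|\theta-\theta^*|.$$

Since $\gamma\ge2$, it follows that $|\theta-\theta^*|\le Ch$. On $S$ the maximizer is bounded away from $0$ and $1$. Thus, on the event $W\in S$, it lies in one of at most $C$ nonrandom intervals $I_{jk}$.

Fix such a $k$, and fix all coefficients except $\xi_{jk}$. Suppose that two values $\xi,\xi^*$ both give realizations in $S$ with maximizer in $I_{jk}$. The derivative of $W^*$ vanishes at $\theta^*$ and is Lipschitz with constant $2L$. Hence, by (12),

$$\varepsilon h^{\gamma-1}|\xi-\xi^*|=|(W^*)'(\theta)|\le2L|\theta-\theta^*|\le4L^2r_n.$$

It follows that $\Pi(W\in S)\le Cr_n/s_n$, where $C$ does not depend on $n$ or $(F,G)$. This bound is arbitrarily small for suitable large $n$, which proves (∗). ∎

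The perturbations that establish shyness above all lie in the norm closure of the smooth functions. The almost everywhere statements therefore also hold within that smaller space. For $\gamma=2$ it consists of the pairs with continuously differentiable densities. In the two-sample setting, Theorem 2(b) thus extends the individual lower bound of Merkl and Mohammadi (2007) from some pair in each open set to almost every pair.

## References

Bochi, J. and Zhang, Y. (2016), Ergodic optimization of prevalent super-continuous functions, *Int. Math. Res. Not.*; arXiv:1501.00961.

Christensen, J.P.R. (1972), On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.*, **13**, 255-260.

Chung, K.L. and Erdős, P. (1952), On the application of the Borel–Cantelli lemma, *Trans. Amer. Math. Soc.*, **72**, 179-186.

Evans, L.C. and Gariepy, R.F. (1992), *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton.

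Fraysse, A. (2013), Why minimax is not that pessimistic, *ESAIM Probab. Stat.*, **17**, 472-484.

Hsieh, F. and Turnbull, B.W. (1993), A note on the local asymptotically minimax rate for estimating a crossing point in a diagnostic marker problem, Technical Report No. 1063, School of Operations Research and Industrial Engineering, Cornell University.

Hsieh, F. and Turnbull, B.W. (1996), Nonparametric methods for evaluating diagnostic tests, *Statistica Sinica*, **6**, 47-62.

Hunt, B.R., Sauer, T. and Yorke, J.A. (1992), Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.*, **27**, 217-238.

Mammen, E. and Tsybakov, A.B. (1999), Smooth discrimination analysis, *Ann. Statist.*, **27**, 1808-1829.

Matoušková, E. (1998), The Banach–Saks property and Haar null sets, *Comment. Math. Univ. Carolin.*, **39**, 71-80.

Merkl, F. and Mohammadi, L. (2007), Optimal third root asymptotic bounds in the statistical estimation of thresholds, *Ann. Statist.*, **35**, 2193-2218.

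Mulmuley, K., Vazirani, U.V. and Vazirani, V.V. (1987), Matching is as easy as matrix inversion, *Combinatorica*, **7**, 105-113.

Silverman, B.W. (1978), Weak and strong uniform consistency of the kernel estimate of a density and its derivatives, *Ann. Statist.*, **6**, 177-184.

Sinai, Ya.G. (1992), Statistics of shocks in solutions of inviscid Burgers equation, *Comm. Math. Phys.*, **148**, 601-621.

Syring, N. (2021), Robust posterior inference for Youden's index cutoff, arXiv:2108.04898.

Youden, W.J. (1950), Index for rating diagnostic tests, *Cancer*, **3**, 32-35.
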